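\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\E}{E}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
{\theorembodyfont{\upshape}\newtheorem{assumption}{Assumption}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1}.\ }
\newcommand{\eop}{\hfill$\blacksquare$\par}
\newcommand{\eos}{\hfill$\square$}

\begin{document}
\title{Maximum Entropy on the Permutohedron and\\ the Number of Tournaments with Given Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leave-one-out kernel estimates of a distribution function, suitably scaled, range over the regular permutohedron, whose integer points are the score vectors of tournaments. This paper uses exact identities for these estimates to find the number $N(s)$ of tournaments on $n$ players with scores $s_1\le\dots\le s_n$.

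Put $a_k=s_1+\dots+s_k-\binom k2$ and $R=\sum_k\sqrt{a_k}$. For every score sequence, $R/25\le\ln N(s)\le\pi R/\sqrt3$, and the upper constant is best possible. For all but a vanishing fraction of score sequences, an explicit formula gives $\ln N(s)$ with error $O(n\ln n)$.

For a uniformly random score sequence, $n^{-7/4}\ln N(s)$ converges in distribution to a positive random variable with mean $\sqrt{\pi/24}\,\Gamma(3/4)$.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be real observations, $b>0$ a bandwidth, and $K(z)=1/(1+e^{-z})$ the logistic distribution function (d.f.). With $x_i=X_i/b$, the leave-one-out kernel estimates of the d.f.\ at the sample values are $s_i(x)/(n-1)$, where
\begin{equation}\label{Eq:LOO}
s_i(x)=\sum_{j\ne i}K(x_i-x_j),\qquad i=1,\dots,n.
\end{equation}
\citet{ory} treats these estimates as probability integral transforms, shows that $s(x)$ lies in the regular permutohedron $P_n$, and takes the uniform distribution on $P_n$ as the maximum entropy benchmark for choosing $b$. The argument there exhibits $P_n$ as a projection of the $\binom n2$-dimensional cube of pairwise comparisons. It prompts the question of how much of the cube lies above a given point of $P_n$, and in particular above a point drawn uniformly.

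For the vertices of the cube this is a classical enumeration problem. A vertex is a tournament: each pair of players meets once and one of them wins. Its projection is the vector of scores, the numbers of wins. Write $N(s)$ for the number of tournaments in which player $i$ has score $s_i$ for every $i$, so that
\begin{equation}\label{Eq:GF}
\prod_{i<j}(z_i+z_j)=\sum_sN(s)\,z_1^{s_1}\cdots z_n^{s_n}.
\end{equation}
A non-decreasing vector with $N(s)>0$ is called a score sequence. By \citet{landau} and \citet{rado}, these are the non-decreasing integer points of $P_n$. Their number is of order $4^nn^{-5/2}$ \citep{wk,kp,kol}.

Asymptotic formulae for $N(s)$ are known for equal scores \citep{spencer,mckay}, for nearly equal scores \citep{mw}, and more generally when the players are of comparable strength \citep{iim}. These results are very precise, but they concern the central part of $P_n$, which contains a vanishing fraction of the score sequences. A typical score sequence has $s_k=k+O(\sqrt n)$ \citep{dk}, and so is close to a vertex. Two kinds of result reach that region. \citet{gibson} proved $N(s)\ge2^{n-2}$ for all integer points in the relative interior of $P_n$. The maximum entropy and capacity methods of \citet{barvinok} and \citet{gurvits} give $\ln N(s)$, up to $O(n\ln n)$, as the value of a convex programme in $n$ variables. As far as I know, neither that value nor its order of magnitude has been determined for a typical score sequence.

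This paper determines the order of magnitude of $\ln N(s)$ for every score sequence (Theorem~\ref{Th:all}), gives it in closed form up to $O(n\ln n)$ for almost every one (Theorem~\ref{Th:most}), and finds its limit law (Theorem~\ref{Th:limit}). The typical order is $n^{7/4}$, whereas the logarithm of the average of $N(s)$ is of order $n^2$.

The method comes from kernel smoothing. The solution of the convex programme is the sample $x$ whose leave-one-out estimates \eqref{Eq:LOO} equal $s$. For any sample, the slack in Landau's inequalities turns out to be the square of a kernel density estimate, up to a quadratic form in the difference between the smoothed and empirical d.f.s. That difference can be read off from $s$, so the value of the programme can be estimated without solving it.

Section~\ref{Sec:main} gives the identities and the theorems, and Section~\ref{Sec:conc} lists what remains open. Random points of $P_n$ are treated in Appendix~\ref{App:random}, and the other proofs are in Appendix~\ref{App:proofs}.

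\medskip
\noindent\textbf{Notation}.\;
Throughout, $n\ge2$, and $P_n$ is the convex hull of the permutations of $(0,1,\dots,n-1)$. The constant $\sigma=\pi/\sqrt3$ is the standard deviation of $K$. Unless stated otherwise, $C$, $c$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and absolute. Fourier transforms are $\hat g(\omega)=\int e^{-i\omega z}g(z)\,dz$, and integrals without limits are over $\R$.

\section{Main results}\label{Sec:main}
\subsection{Definitions and assumptions}
For a non-decreasing $s\in\R^n$ put
\[
d_k=s_k-(k-1),\qquad a_k=d_1+\dots+d_k,\qquad k=1,\dots,n,
\]
and $a_0=d_0=d_{n+1}=0$. Then $s\in P_n$ if and only if all the \emph{slacks} $a_k$ are non-negative and $a_n=0$. The point is in the relative interior if also $a_1,\dots,a_{n-1}>0$. For non-decreasing $s\in P_n$ define
\begin{equation}\label{Eq:RG}
R=\sum_{k=1}^{n-1}\sqrt{a_k},\qquad
G=\sum_{k=1}^{n}d_k\left(\sqrt{a_k}-\sqrt{a_{k-1}}\right)
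=\sum_{k=1}^{n-1}(1-s_{k+1}+s_k)\sqrt{a_k}.
\end{equation}
The two expressions for $G$ show that $0\le G\le R$. It is shown in Appendix~\ref{App:proofs} that
\begin{equation}\label{Eq:Gmax}
G\le2n\max_k|d_k|.
\end{equation}

An \emph{upset} is a pair $i<j$ in which $i$ beats $j$. It is said to cover the gaps $i,\dots,j-1$. The first $k$ players win $\binom k2$ games among themselves, so a tournament has scores $s$ exactly when each gap $k$ is covered by $a_k$ upsets.

The following condition is needed only where it is stated.
\begin{assumption}\label{Ass}
For some $\Lambda\ge1$, $|d_k-d_l|\le\Lambda\sqrt{|k-l|}+\Lambda^2$ for all $0\le k,l\le n+1$.
\end{assumption}

\subsection{The leave-one-out estimates}
For $s\in P_n$ let
\begin{equation}\label{Eq:H}
H(s)=\inf_{x\in\R^n}\Big\{\sum_{i<j}\ln(e^{x_i}+e^{x_j})-\langle s,x\rangle\Big\}.
\end{equation}
This is the largest entropy of a random tournament with expected scores $s$ \citep[see][]{joe}. A minimiser is a vector of maximum likelihood ratings in the model of \citet{zermelo} and \citet{bt}. Put
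\[
w(z)=\ln(1+e^{-|z|}),\qquad \eta(z)=w(z)-zw'(z),
\]
so that $\eta(z)$ is the entropy of a game won with probability $K(z)$. The first lemma collects known facts.

\begin{lemma}\label{Lem:known}
(a) The map $x\mapsto s(x)$ is a diffeomorphism from $\{x:x_n=0\}$ onto the relative interior of $P_n$. It preserves the order of the coordinates, and $H(s(x))=\sum_{i<j}\eta(x_i-x_j)$.

\noindent(b) For every score sequence, $H(s)-n(1+\frac12\ln n)\le\ln N(s)\le H(s)$.\eos
\end{lemma}

Now fix any sample $x_1\le\dots\le x_n$, let $s=s(x)$, and define
\[
F(y)=\sum_jK(y-x_j),\quad f=F',\quad u(y)=\sum_jw(y-x_j),\quad D(y)=F(y)-\#\{j:x_j\le y\}.
\]
Up to normalisation, $f$ and $u$ are kernel density estimates, and $D$ is the difference between the smoothed and empirical d.f.s. Let $r$ be the even function with
\begin{equation}\label{Eq:r}
\hat r(\omega)=\frac{\pi\omega^3}{\sinh\pi\omega-\pi\omega}=\frac2{\sigma^2}-\frac3{10}\omega^2+O(\omega^4),
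\end{equation}
and put $\beta(z)=\int_z^\infty r(t)\,dt$ for $z\ge0$ and $\zeta(z)=\frac12\int_{|z|}^\infty t\,r(t)\,dt$. Two quadratic forms in $D$ are needed:
\[
\gamma(z)=\int D(t)D(t+z)\,dt,\qquad
Q(y)=\int_0^\infty\beta(z)\int_{y-z}^{y}D(t)D(t+z)\,dt\,dz.
\]
Write $f_k,u_k,Q_k$ for the values of $f,u,Q$ at $x_k$.

\begin{lemma}\label{Lem:id}
The functions $r,\beta,\zeta$ are $O(e^{-2|z|})$, $\int_0^\infty z\beta(z)\,dz=3/20$, and $\int\zeta=3/10$. For every sample and $k=1,\dots,n$,
\begin{gather}
a_k+\tfrac12\left(d_k-\tfrac12\right)^2=a_{k-1}+\tfrac12\left(d_k+\tfrac12\right)^2=u_k^2/\sigma^2+Q_k,\label{Eq:I}\\
H(s)+\frac n2\ln2=\sum_{j=1}^nu_j-\gamma(0)+\int\zeta\gamma,\label{Eq:II}\\
3\gamma(0)-\int\frac{D^3f'}{f^2}=\sum_{j=1}^n\frac{3d_j^2+1/4}{f_j}.\label{Eq:III}
\end{gather}
\eos
\end{lemma}

When $D$ is small relative to $f$, \eqref{Eq:I} gives $u_k\approx\sigma\sqrt{a_k}$, and then \eqref{Eq:II} gives $H\approx\sigma R$. Identity \eqref{Eq:III} expresses the size of the neglected terms through the scores. The next lemma makes this precise.

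\begin{lemma}\label{Lem:H}
Let $s$ be a non-decreasing point in the relative interior of $P_n$.

\noindent(a) $\sigma R-C(G+n)\le H(s)\le\sigma R$.

\noindent(b) If Assumption~\ref{Ass} holds, then $H(s)=\sigma\left(R-\frac7{20}G\right)+O(\Lambda^2n)$.\eos
\end{lemma}

\subsection{The number of tournaments}
\begin{theorem}\label{Th:all}
For every $n$ and every score sequence $s$ of length $n$,
\[
\max\left\{\frac{R}{25},\ \frac{\pi}{\sqrt3}R-C(G+n\ln n)\right\}\le\ln N(s)\le\frac{\pi}{\sqrt3}R.
\]
\eos
\end{theorem}

The quantity $\pi\sqrt{a/3}$ is asymptotically the logarithm of the number of partitions of $a$ into distinct parts \citep{hr}. So when $G+n\ln n=o(R)$, tournaments are as numerous, on the logarithmic scale, as independent choices of such a partition for every slack. In the language of root systems, $N(s)$ counts decompositions of a weight into distinct positive roots. Logarithmic asymptotics for the Kostant partition function, which allows repetitions, have been studied for particular weights by \citet{lm} and \citet{bbm}.

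\begin{theorem}\label{Th:most}
For every $p>0$ there is a constant $C_p$ such that all but a fraction $C_pn^{-p}$ of the score sequences of length $n$ satisfy
\begin{equation}\label{Eq:main}
\left|\,\ln N(s)-\frac{\pi}{20\sqrt3}\sum_{k=1}^{n-1}\big(13+7(s_{k+1}-s_k)\big)\sqrt{a_k}\,\right|\le C_p\,n\ln n.
\end{equation}
For any score sequence satisfying Assumption~\ref{Ass}, the left-hand side is at most $Cn(\Lambda^2+\ln n)$.\eos
\end{theorem}

The number of isomorphism classes of tournaments with score sequence $s$ lies between $N(s)/n!$ and $N(s)$. Hence Theorem~\ref{Th:most}, and Theorem~\ref{Th:limit} below, hold for that number too.

\subsection{Asymptotic behaviour for a random score sequence}
Let $Y=(Y(t))_{0\le t\le1}$ be the Kolmogorov excursion of \citet{bdw}. Informally, it is integrated standard Brownian motion conditioned to stay positive and to have zero value and zero derivative at both ends. Appendix~\ref{App:random} states the limit theorem that defines it.

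\begin{theorem}\label{Th:limit}
If $s$ is uniformly distributed on the score sequences of length $n$, then as $n\to\infty$, $R^{-1}\ln N(s)\to\pi/\sqrt3$ in probability, and
\[
n^{-7/4}\ln N(s)\ \xrightarrow{\ d\ }\ W=\frac{2^{1/4}\pi}{\sqrt3}\int_0^1\sqrt{Y(t)}\,dt.
\]
The limit is almost surely positive, and $\E W=\sqrt{\pi/24}\,\Gamma(3/4)\approx0.443$. If instead $s$ is uniform on all integer points of $P_n$, the limit in distribution is $2^{-1/4}W$.\eos
\end{theorem}

In particular, the constant $\pi/\sqrt3$ in the upper bound of Theorem~\ref{Th:all} cannot be lowered. The correction $\frac7{20}\sigma G$ contained in \eqref{Eq:main} cannot be dropped either. Indeed $G\ge\sum_kd_k^2/(2\max_k\sqrt{a_k})$, so by Lemma~\ref{Lem:scaling}, $n^{-5/4}G$ is bounded away from zero in probability.

The proofs also describe the tournaments themselves and give the maximum likelihood ratings asymptotically in closed form.

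\begin{corollary}\label{Cor}
Let $s$ be uniform on the score sequences of length $n$, and let $n\to\infty$.

\noindent(a) A tournament chosen uniformly among those with scores $s$ has $\left(\frac{2\sqrt3\ln2}{\pi}+o_P(1)\right)R$ upsets.

\noindent(b) Fix $0<t_1<t_2<1$ and let $k_i=\lceil nt_i\rceil$. With probability tending to one, players $k_1$ and $k_2$ lie in the same block between consecutive zero slacks. The maximum likelihood ratings for that block satisfy
\[
x_{k_2}-x_{k_1}=(1+o_P(1))\sum_{k_1<k\le k_2}\frac{\pi}{\sqrt{12a_k}},
\]
which is of order $n^{1/4}$ in probability.\eos
\end{corollary}

The constant in (a) is the one found by \citet{el} for the number of parts in a partition into distinct parts.

\section{Concluding remarks}\label{Sec:conc}
Landau's inequalities decide whether a tournament with given scores exists. The results above show that the slacks in those inequalities also determine the logarithm of the number of such tournaments: always up to a constant factor, and almost always up to $O(n\ln n)$.

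Several questions are not settled here. The constant $1/25$ has not been optimised; the sequence $(1,1,1)$ shows that it cannot exceed $\frac12\ln2$. The term of order $n\ln n$ in \eqref{Eq:main} is not identified, so the result is not an asymptotic formula for $N(s)$ itself. Theorem~\ref{Th:limit} gives the mean of the limit, but convergence of the mean of $n^{-7/4}\ln N(s)$ is not claimed. It would also be natural to seek analogues for graphs with given degrees.

\section*{Appendices}
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Random points of the regular permutohedron}\label{App:random}
\subsection{The scaling limit}
The following result is quoted from \citet[Theorem 2 of the arXiv version]{bdw}. Let $S$ be an aperiodic random walk on $\Z$ whose steps have mean zero, variance $v$, and a finite moment of some order above two. Let $T(m)=T(0)+S(1)+\dots+S(m)$. Fix the values of $(T,S)$ at times $0$ and $n$ in $\Z_{>0}\times\Z_{\ge0}$, and condition on $T>0$ throughout. Then
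\[
v^{-1/2}\left(n^{-3/2}T(\lfloor nt\rfloor),\,n^{-1/2}S(\lfloor nt\rfloor)\right)_{0\le t\le1}
\]
converges in distribution, in the uniform norm, to a continuous process $(Y,Y')$. Its law depends neither on the steps nor on the fixed values, and $Y>0$ on $(0,1)$.

Case (i) of the next lemma is the scaling limit described by \citet{dk}. The short derivation is included because the other cases need it.

\begin{lemma}\label{Lem:scaling}
Let $s$ be (i) a uniform score sequence, (ii) a uniform integer point of $P_n$, sorted, or (iii) a uniform point of $P_n$, sorted. Then $(n^{-1/2}d_{\lceil nt\rceil})_{0\le t\le1}$ converges in distribution to $\sqrt v\,Y'$ in the uniform norm, where $v=2$ in case (i) and $v=1$ otherwise.\eos
\end{lemma}

\pf{Lemma~\ref{Lem:scaling}}
For a sorted $s\in\{0,\dots,n-1\}^n$ let $c_j=\#\{i:s_i=j\}$, $S(m)=\sum_{j<m}(1-c_j)$, and $T(m)=S(1)+\dots+S(m)$. Then $S(n)=0$, $T(n)=a_n$, and
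\[
T(m)=\tfrac12m(m+1)-\sum_i(m-s_i)_+=\min_{0\le k\le n}\left\{a_k+\tfrac12(m-k)(m-k+1)\right\}.
\]
So for $e\in\{0,1\}$, the conditions $a_1,\dots,a_n\ge e$ and $T(1),\dots,T(n)\ge e$ are equivalent. Also $S(s_k+1)\le d_k\le S(s_k)$. If $n^{-1/2}S(\lfloor nt\rfloor)$ has a continuous limit, this gives $\max_k|s_k-k|=O_P(\sqrt n)$, and then $n^{-1/2}d_{\lceil nt\rceil}$ has the same limit.

In cases (i) and (ii) the $c_j$ are independent variables conditioned on $T\ge0$ and $T(n)=S(n)=0$. In (i) they are geometric, $\Pr(c_j=m)=2^{-m-1}$, and in (ii) they are Poisson with mean one. The quoted theorem applies to $T+1$.

For (iii), recall that $P_n$ is tiled by $n^{n-2}$ parallelepipeds of equal volume with integer vertices, one for each tree $\tau$ on $\{1,\dots,n\}$. The edge vectors of the tile are the differences of the unit vectors $i$ and $j$ for $ij\in\tau$ \citep{shephard,postnikov}. They form a basis of the lattice of integer vectors with zero sum. Consider the translate
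\[
\mathcal L=\left\{z-(1/n,\dots,1/n):\ z\in\Z^n,\ \textstyle\sum_iz_i=\binom n2+1\right\}
\]
of that lattice. On a facet of a tile, some proper non-empty set of coordinates has an integer sum. This never happens on $\mathcal L$, so each tile contains exactly one point of $\mathcal L$, in its interior.

A uniform point of $P_n$ is thereby coupled with a uniform point of $P_n\cap\mathcal L$ in the same tile. Their coordinates, and hence their sorted coordinates, differ by at most the largest degree of a uniform tree. This is $O_P(\ln n)$, since each degree is one plus a binomial$(n-2,1/n)$ variable.

A point of $\mathcal L$ lies in $P_n$ exactly when the slacks $a_1,\dots,a_n$ of the sorted $z$ are at least one. This forces $z\in\{1,\dots,n-1\}^n$. The corresponding Poisson walk is therefore conditioned to pass through $(T,S)=(1,1)$ at time $1$, to end at $(1,0)$, and to keep $T>0$ in between. The quoted theorem applies again.\eop

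\subsection{The mean entropy of a uniform point}
\begin{lemma}\label{Lem:mean}
If $U$ is uniform on $P_n$, then $n^{-7/4}\E H(U)\to2^{-1/4}\sqrt{\pi/24}\,\Gamma(3/4)$.\eos
\end{lemma}

\pf{Lemma~\ref{Lem:mean}}
Write $U=s(x)$ with $x_n=0$. The Jacobian matrix of $(s_1,\dots,s_{n-1})$ is a reduced graph Laplacian with edge weights $K'(x_i-x_j)$. By the matrix-tree theorem, the density of $(x_1,\dots,x_{n-1})$ is proportional to
\[
\sum_\tau\prod_{ij\in\tau}K'(x_i-x_j),
\]
summed over the trees on $\{1,\dots,n\}$. Every term integrates to one. Thus $x$ is obtained by choosing a uniform tree and placing independent logistic increments on its edges.

Let $Z_m$ be a sum of $m$ independent logistic variables, and let $\ell$ be the distance between vertices $1$ and $2$ in the tree. By Lemma~\ref{Lem:known}(a),
\[
\E H(U)=\binom n2\sum_{m\ge1}\Pr(\ell=m)\E\eta(Z_m).
\]
A given path with $m$ edges lies in $(m+1)n^{n-m-2}$ trees, so
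\[
\Pr(\ell=m)=\frac{m+1}n\prod_{i=2}^m\left(1-\frac in\right)\le\frac{m+1}{n}e^{-m(m-1)/(2n)}.
\]
Since $\int\eta=2\int w=\sigma^2$, the local limit theorem for densities gives $\sqrt m\,\E\eta(Z_m)\to\sigma/\sqrt{2\pi}$. Dominated convergence now yields
\[
n^{-7/4}\E H(U)\to\frac{\sigma}{2\sqrt{2\pi}}\int_0^\infty t^{1/2}e^{-t^2/2}\,dt=\sqrt{\frac{\pi}{24}}\;2^{-1/4}\,\Gamma(3/4).
\]
\eop

\section{Proofs}\label{App:proofs}
Two elementary inequalities are used repeatedly. First, let $s\in P_n$ be non-decreasing and put $\rho_k=\sqrt{a_k}+\sqrt{a_{k-1}}$, so that $G=\sum_kd_k^2/\rho_k$ with $0/0=0$. For $L>0$ let $\varphi(a)=\min(\sqrt a,L)$. Each term $d_k(\varphi(a_k)-\varphi(a_{k-1}))$ is non-negative, and $d_k-d_{k+1}\le1$ for $1\le k<n$. Summation by parts gives
\begin{equation}\label{Eq:trunc}
\sum_{k:\,\rho_k\le L}\frac{d_k^2}{\rho_k}\le\sum_{k=1}^{n-1}\varphi(a_k)(d_k-d_{k+1})\le nL.
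\end{equation}
Taking $L=\max_k|d_k|$, and bounding each remaining term of $G$ by $L$, proves \eqref{Eq:Gmax}.

Second, let $\lambda(h)=\int_0^\infty\ln(1+e^{h-z})\,dz$, so that $\lambda(0)=\sigma^2/4$ and $\lambda'(0)=\ln2$. For $\theta_1,\dots,\theta_{n-1}>0$ and $j-i=m$, convexity gives
\[
\ln\left(1+e^{h-\theta_i-\dots-\theta_{j-1}}\right)\le\frac1m\sum_{k=i}^{j-1}\ln\left(1+e^{h-m\theta_k}\right).
\]
At most $m$ pairs with $j-i=m$ cover a given gap, and $\sum_{m\ge1}\ln(1+e^{h-m\theta})\le\lambda(h)/\theta$. Therefore
\begin{equation}\label{Eq:dual}
\inf_{\theta>0}\Big\{\sum_ka_k\theta_k+\sum_{i<j}\ln\left(1+e^{h-\theta_i-\dots-\theta_{j-1}}\right)\Big\}
\le\sum_k\inf_{\theta>0}\Big\{a_k\theta+\frac{\lambda(h)}\theta\Big\}=2\sqrt{\lambda(h)}\,R.
\end{equation}

\pf{Lemma~\ref{Lem:known}}
By \eqref{Eq:GF}, $\sum_{i<j}\ln(e^{x_i}+e^{x_j})=\ln\sum_sN(s)e^{\langle s,x\rangle}$. This is the cumulant function of a finite exponential family whose support has convex hull $P_n$, and its gradient is $s(x)$. The first assertion is the usual mean-value parametrisation \citep[Chapter 9]{bn}. Order is preserved because $s_i(x)=F(x_i)-\frac12$. The infimum defining $H(s(x))$ is attained at $x$, and the pair $i<j$ contributes $\eta(x_i-x_j)$ to it.

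The upper bound in (b) is immediate from \eqref{Eq:GF}. The lower bound is an instance of a theorem of \citet{gurvits}; see also \citet{blp}. It states that if a homogeneous polynomial $q$ has non-negative coefficients and no zeros with all variables in the open upper half-plane, then the coefficient of $z^s$ in $q$ is at least
\[
\prod_i\frac{s_i^{s_i}e^{-s_i}}{s_i!}\ \inf_{z>0}\frac{q(z)}{z^s}.
\]
The polynomial \eqref{Eq:GF} qualifies. The infimum is $e^{H(s)}$, and each factor of the product is at least $1/(e\sqrt n)$.\eop

\pf{Lemma~\ref{Lem:id}}
Suppose $\sinh(p+iq)=p+iq$ with $p,q$ real and $|q|\le2\pi$. If $pq=0$, then $p=q=0$. Otherwise $\cos q=p/\sinh p>0$ and $\sin q/q=1/\cosh p>0$, so $|q|<\pi/2$. Then $1<\tan q/q=\tanh p/p<1$, which is impossible. Hence $\hat r$ is analytic on the strip $|\operatorname{Im}\omega|\le2$, where it decays exponentially. Shifting the contour of integration gives $r(z)=O(e^{-2|z|})$, and the same bound for $\beta$. The bound for $\zeta$ follows in the same way from $\hat\zeta(\omega)=-\hat r'(\omega)/(2\omega)$. By \eqref{Eq:r}, $\int r=2/\sigma^2$ and $\int z^2r(z)\,dz=3/5$, which gives the two stated integrals.

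We have $w'(z)=K(z)-\mathbf 1\{z\ge0\}$, so $u'=D$ almost everywhere. The Fourier transform of $K'$ is $\pi\omega/\sinh\pi\omega$, so $\omega^2\hat w=1-\pi\omega/\sinh\pi\omega$. It follows that $K'=r*w$ and $1/\hat w=\omega^2+\hat r$. Thus $f=r*u$, and
\begin{equation}\label{Eq:fu}
f(y)-\frac{2u(y)}{\sigma^2}=\int_0^\infty\beta(z)\left[D(y+z)-D(y-z)\right]dz,
\qquad Q'=D\left(f-\frac{2u}{\sigma^2}\right).
\end{equation}
Integrating the second equation gives $\int_{-\infty}^{x_k}Df=u_k^2/\sigma^2+Q_k$. On the other hand, $F(x_i)=s_i+\frac12$, so
\[
\int_{-\infty}^{x_k}Df=\tfrac12F(x_k)^2-\sum_{i\le k}\left[F(x_k)-F(x_i)\right]=a_k+\tfrac12\left(d_k-\tfrac12\right)^2.
\]
Together with $a_k-a_{k-1}=d_k$, this proves \eqref{Eq:I}.

Differentiating $1/\hat w=\omega^2+\hat r$ gives $\hat w'=-2\omega\hat w^2(1-\hat\zeta)$. Since $\hat\eta=2\hat w+\omega\hat w'$,
\[
\tfrac12\hat\eta=\hat w-\omega^2\hat w^2(1-\hat\zeta).
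\]
Multiply by $(2\pi)^{-1}|\sum_je^{-i\omega x_j}|^2$ and integrate. The left side gives $\frac12\sum_{i,j}\eta(x_i-x_j)=H(s)+\frac n2\ln2$, and $\hat w$ gives $\sum_ju_j$. Since $|\hat D|^2=\omega^2\hat w^2|\sum_je^{-i\omega x_j}|^2$, the last term gives $-\gamma(0)+\int\zeta\gamma$. This is \eqref{Eq:II}.

Between sample points $D'=f$, so $(D^3/f)'=3D^2-D^3f'/f^2$. Observation $k$ makes $D$ fall from $d_k+\frac12$ to $d_k-\frac12$, with tied observations taken in succession. It therefore makes $D^3/f$ fall by $(3d_k^2+\frac14)/f_k$. As $D^3/f$ vanishes at $\pm\infty$, \eqref{Eq:III} follows.\eop

\pf{Lemma~\ref{Lem:H}(a)}
For increasing $x$ with spacings $\theta_k=x_{k+1}-x_k$, the expression in \eqref{Eq:H} equals $\sum_ka_k\theta_k+\sum_{i<j}w(x_j-x_i)$. So \eqref{Eq:dual} with $h=0$ gives $H\le\sigma R$. This part holds for every non-decreasing $s\in P_n$.

For the lower bound write $s=s(x)$. The logistic kernel satisfies $\frac14e^{-|z|}\le K'(z)\le e^{-|z|}$, $w\asymp K'$, $|w'|\le2K'$ and $|K''|\le K'$. Hence
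\begin{equation}\label{Eq:basic}
u\asymp f,\qquad |D|\le2f,\qquad |f'|\le f,\qquad f(y+z)\le e^{|z|}f(y),\qquad f_k\ge\tfrac14,\qquad \int f=n.
\end{equation}
For $y\in[x_k,x_{k+1}]$, the bound $K(z)\le e^z$ gives
\begin{equation}\label{Eq:af}
a_k=\sum_{i\le k<j}K(x_i-x_j)\le\sum_{i\le k}e^{x_i-y}\sum_{j>k}e^{y-x_j}\le\frac14\Big(\sum_je^{-|y-x_j|}\Big)^2\le4f(y)^2.
\end{equation}
In particular $\rho_k\le4f_k$. By \eqref{Eq:basic}, $|D^3f'/f^2|\le2D^2$, so \eqref{Eq:III} yields $\gamma(0)\le12G+n$.

From \eqref{Eq:I},
\begin{equation}\label{Eq:diff}
u_k-\sigma\sqrt{a_k}=\sigma^2\,\frac{\frac12(d_k-\frac12)^2-Q_k}{u_k+\sigma\sqrt{a_k}}\ge-C\frac{|Q_k|}{f_k}.
\end{equation}
The decay of $\beta$ gives $|Q(y)|\le C\int e^{-2|t-y|}D(t)^2\,dt$. Also $\sum_ke^{-2|t-x_k|}/f_k\le\sum_ke^{-|t-x_k|}/f(t)\le4$ for every $t$. Therefore $\sum_k|Q_k|/f_k\le C\gamma(0)$. Since $|\gamma|\le\gamma(0)$, \eqref{Eq:II} gives $H\ge\sigma R-C\gamma(0)-n$, as required.\eop

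\pf{Lemma~\ref{Lem:H}(b)}
\emph{Step 1: the quadratic forms.} If $l=\#\{j:x_j\le y\}$, then by monotonicity of $F$,
\begin{equation}\label{Eq:Dd}
d_l-\tfrac12\le D(y)\le d_{l+1}+\tfrac12.
\end{equation}
Fix $y,z$ and put $M=e^{|z|}f(y)$. At most $4M$ sample points lie within $|z|$ of $y$. If $M\ge\Lambda^2$, then \eqref{Eq:Dd} and Assumption~\ref{Ass} give $|D(y+z)-D(y)|\le C\Lambda\sqrt M$. If $M<\Lambda^2$, the same bound holds because the left side is at most $4M$ by \eqref{Eq:basic}. Squaring and integrating over $y$ gives $0\le\gamma(0)-\gamma(z)\le C\Lambda^2ne^{|z|}$. Consequently
\begin{equation}\label{Eq:forms}
\int\zeta\gamma=\frac3{10}\gamma(0)+O(\Lambda^2n),\qquad
\int Q=\int_0^\infty z\beta(z)\gamma(z)\,dz=\frac3{20}\gamma(0)+O(\Lambda^2n).
\end{equation}

\emph{Step 2: pointwise bounds.} Suppose $|d_l|\ge4\Lambda^2$, and let $J=\lfloor d_l^2/(16\Lambda^2)\rfloor\ge1$. By Assumption~\ref{Ass}, $|d_j-d_l|\le|d_l|/2$ whenever $|j-l|\le J$. All these $j$ lie in $\{1,\dots,n\}$, because $d_0=d_{n+1}=0$. Using $a_{l-J}\ge0$ if $d_l>0$, and $a_{l+J}\ge0$ if $d_l<0$, we obtain $a_l\ge J|d_l|/2\ge|d_l|^3/(64\Lambda^2)$. So for every $l$,
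\[
|d_l|\le4\Lambda^2+4(\Lambda^2a_l)^{1/3}.
\]
Put $\varepsilon(y)=(\Lambda f(y))^{2/3}$ and $\varepsilon_k=\varepsilon(x_k)$. Where $f\ge\Lambda^2$ we have $\Lambda^2\le\varepsilon$, and the last display with \eqref{Eq:af} and \eqref{Eq:Dd} gives $|D|\le C\varepsilon$. Where $f<\Lambda^2$, $|D|\le2f\le2\varepsilon$. The numbers $d_k\pm\frac12$ lie between the one-sided limits of $D$ at $x_k$, so they and $d_k$ are $O(\varepsilon_k)$, and at most $2f_k$ in absolute value. Since $\varepsilon(y+z)\le e^{2|z|/3}\varepsilon(y)$, the definition of $Q$ and \eqref{Eq:fu} give
\begin{equation}\label{Eq:eps}
|D|+|f-2u/\sigma^2|\le C\varepsilon,\qquad |Q|+|Q'|\le C\varepsilon^2,\qquad\text{where }\ \varepsilon^3=\Lambda^2f^2.
\end{equation}
By \eqref{Eq:I}, both $\sigma^2a_k$ and $\sigma^2a_{k-1}$ equal $u_k^2+O(\varepsilon_k^2)$. Hence
\begin{equation}\label{Eq:three}
u_k,\quad\sigma\sqrt{a_k},\quad\sigma\sqrt{a_{k-1}}\quad\text{all equal}\quad\tfrac12\sigma^2f_k+O(\varepsilon_k).
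\end{equation}

\emph{Step 3: summation.} Let $B=\sum_kd_k^2/f_k$. By \eqref{Eq:basic} and \eqref{Eq:eps}, $|D^3f'/f^2|\le C\Lambda^2f$. So \eqref{Eq:III} gives $\gamma(0)=B+O(\Lambda^2n)$.

The function $DQ/f$ vanishes at $\pm\infty$, has derivative $Q+D(Q/f)'$ between sample points, and falls by $Q_k/f_k$ at observation $k$. Moreover $|D(Q/f)'|\le C\varepsilon^3/f=C\Lambda^2f$. With \eqref{Eq:forms}, this gives
\[
\sum_k\frac{Q_k}{f_k}=\int Q+O(\Lambda^2n)=\frac3{20}B+O(\Lambda^2n).
\]
In \eqref{Eq:diff} the numerator is $O(\varepsilon_k^2)$. The denominator is at least $cf_k$, and equals $\sigma^2f_k+O(\varepsilon_k)$ by \eqref{Eq:three}. Replacing it by $\sigma^2f_k$ costs $O(\varepsilon_k^3/f_k^2)=O(\Lambda^2)$. Replacing $(d_k-\frac12)^2$ by $d_k^2$ then costs $O(1)$. Thus
\[
\sum_ku_k=\sigma R+\left(\tfrac12-\tfrac3{20}\right)B+O(\Lambda^2n).
\]
Substituting this and \eqref{Eq:forms} into \eqref{Eq:II},
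\[
H=\sigma R+\left(\tfrac12-\tfrac3{20}-1+\tfrac3{10}\right)B+O(\Lambda^2n)=\sigma R-\tfrac7{20}B+O(\Lambda^2n).
\]

\emph{Step 4: $B=\sigma G+O(\Lambda^2n)$.} By \eqref{Eq:three}, $\rho_k=\sigma f_k+O(\varepsilon_k)$. Let $C_1$ be a sufficiently large absolute constant. If $f_k\ge C_1\Lambda^2$, then $\varepsilon_k\le C_1^{-1/3}f_k$, so $\rho_k\asymp f_k$ and
\[
\left|\frac{d_k^2}{f_k}-\frac{\sigma d_k^2}{\rho_k}\right|\le\frac{C\varepsilon_k^3}{f_k^2}=C\Lambda^2.
\]
For the other indices, $d_k^2/f_k\le4f_k\le4C_1\Lambda^2$ and $\rho_k\le4C_1\Lambda^2$. They contribute $O(\Lambda^2n)$ to $B$ and, by \eqref{Eq:trunc}, also to $G$.\eop

\pf{Theorem~\ref{Th:all}}
No upset covers a gap with $a_k=0$. Cutting at such gaps splits the players into blocks. Each block carries a score sequence with the same values of $d_k$ and $a_k$, and $\ln N$, $R$ and $G$ are additive over blocks. A single player contributes zero to all three. A block of $m\ge2$ players gives a point in the relative interior of $P_m$. Applying Lemmas~\ref{Lem:known}(b) and \ref{Lem:H}(a) to the blocks proves every assertion except $\ln N\ge R/25$. That bound uses two standard facts.

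First, $N(s)\ge N(s')$ whenever the integer vector $s'$ majorises $s$. To see this, fix two players $i,j$, the games involving neither of them, and the scores of the other players. These determine how many of the two games against $i$ and $j$ each other player loses. If $l$ players lose both and $m-1$ lose exactly one, then $s_i+s_j=2l+m$ and there are $\binom m{s_i-l}$ completions. This number does not decrease when $s_i$ and $s_j$ are brought closer with their sum fixed. Such transfers, with permutations, generate majorisation.

Second, there are at least $2^{m(m+1)/2}$ regular tournaments on $2m+1$ players, that is, tournaments with all scores equal to $m$. Indeed, add two players to a regular tournament on $2m-1$ players. Let the first newcomer beat any $m$ of the other $2m$ players, and let each old player beat exactly one newcomer. This gives $\binom{2m}m\ge2^m$ regular tournaments. The slacks of a regular tournament on $2m+1$ players are
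\begin{equation}\label{Eq:parab}
\tfrac12(j+1)(2m-j),\qquad j=0,\dots,2m-1.
\end{equation}

Now take any $k$ with $a_k\ge1$. Let $m=m_k$ be the largest integer with $2m^2-2m+1\le a_k$, so that $a_k\le2m(m+1)$. The slacks are integers with second differences at least $-1$, so $a_{k+1}\ge a_k$ or $a_{k-1}\ge a_k$. In the first case, for $0\le j\le2m-1$ and $k+j\le n$,
\[
a_{k+j}\ge a_k-\binom j2\ge\tfrac12(j+1)(2m-j),
\]
because $\binom j2+\frac12(j+1)(2m-j)=j(m-1)+m\le2m^2-2m+1$. The right side is positive and $a_n=0$, so $k+2m-1<n$. The second case is symmetric. In either case there is an interval $J_k$ of $2m_k$ gaps, containing $k$, on which the slacks dominate \eqref{Eq:parab}.

Go through the intervals in order of decreasing length, keeping each one that is disjoint from those already kept. Every $J_k$ meets a kept interval at least as long. A kept interval of length $2m$ accounts in this way for at most $6m$ indices $k$. Hence
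\[
R\le\sum_{\text{kept}}6m\sqrt{2m(m+1)}\le6\sqrt2\sum_{\text{kept}}m(m+1).
\]
Place the upsets of a regular tournament on each kept interval, and no other upsets. All tournaments obtained in this way have the same score vector $s'$, which need not be sorted. Its partial sums are at most those of $s$, so $s'$ majorises $s$. Therefore
\[
\ln N(s)\ge\ln N(s')\ge\frac{\ln2}2\sum_{\text{kept}}m(m+1)\ge\frac{\ln2}{12\sqrt2}R\ge\frac R{25}.
\]
\eop

\pf{Theorem~\ref{Th:most}}
By \eqref{Eq:RG}, the explicit term in \eqref{Eq:main} is $\sigma(R-\frac7{20}G)$. Suppose Assumption~\ref{Ass} holds. If $a_k=0$, then $d_k\le0\le d_{k+1}$, so $|d_k|$ and $|d_{k+1}|$ are at most $2\Lambda^2$. Each block therefore satisfies Assumption~\ref{Ass} with $2\Lambda$ in place of $\Lambda$. Applying Lemmas~\ref{Lem:known}(b) and \ref{Lem:H}(b) to the blocks proves the second assertion.

For the first, encode a non-decreasing $s\in\{0,\dots,n-1\}^n$ by $\xi_1=s_1$, $\xi_k=s_k-s_{k-1}$ for $2\le k\le n$, and $\xi_{n+1}=n-1-s_n$. If the $\xi_k$ are independent with $\Pr(\xi_k=m)=2^{-m-1}$, every such sequence has probability $4^{-n}$. There are at least $c4^nn^{-5/2}$ score sequences \citep{wk}. A uniform score sequence is thus obtained by conditioning on an event of probability at least $cn^{-5/2}$.

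On that event, $d_l-d_k$ differs from $\sum_{k<j\le l}(\xi_j-1)$ by at most $2$. By Bernstein's inequality and a union bound, Assumption~\ref{Ass} fails with conditional probability at most $Cn^{9/2}e^{-c\Lambda^2}$. Taking $\Lambda^2$ to be a sufficiently large multiple of $\ln n$, depending on $p$, completes the proof.\eop

\pf{Theorem~\ref{Th:limit}}
In all three cases of Lemma~\ref{Lem:scaling}, $n^{-3/2}a_{\lceil nt\rceil}$ converges to $\sqrt v\,Y(t)$ in distribution in the uniform norm. So $n^{-7/4}R$ converges in distribution to $v^{1/4}\int_0^1\sqrt Y$, which is almost surely positive. By \eqref{Eq:Gmax}, $G=O_P(n^{3/2})$. In cases (i) and (ii), Theorem~\ref{Th:all} now gives all the stated limits.

In case (iii), Lemma~\ref{Lem:H}(a) shows that $n^{-7/4}H(U)\to2^{-1/4}W$ in distribution, for $U$ uniform on $P_n$. The function $H$ is non-negative, and it is concave by \eqref{Eq:H}. The inequality of \citet{berwald} for such functions on a convex body gives $\E H(U)^2\le2(\E H(U))^2$. By Lemma~\ref{Lem:mean}, $n^{-7/4}H(U)$ is then uniformly integrable, and its mean converges to $2^{-1/4}\sqrt{\pi/24}\,\Gamma(3/4)$. This identifies $\E W$.\eop

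\pf{Corollary~\ref{Cor}}
(a) Let $\nu$ be the number of upsets. For any $\theta>0$, expanding the product over all sets of upsets gives
\[
N(s)\E\left[e^{h\nu}\mid s\right]e^{-\sum_ka_k\theta_k}\le\prod_{i<j}\left(1+e^{h-\theta_i-\dots-\theta_{j-1}}\right).
\]
By \eqref{Eq:dual} and Theorem~\ref{Th:limit}, for each real $h$,
\[
\ln\E\left[e^{h\nu}\mid s\right]\le\left(2\sqrt{\lambda(h)}-2\sqrt{\lambda(0)}+o_P(1)\right)R.
\]
The derivative of $2\sqrt\lambda$ at zero is $2\ln2/\sigma$, and $R\to\infty$ in probability. Markov's inequality with small $h$ of either sign proves the claim.

(b) Since $Y>0$ on $[t_1,t_2]$, the slacks $a_k$, $k_1\le k\le k_2$, are uniformly of order $n^{3/2}$ in probability. With probability tending to one, the two players therefore lie in one block, and by the proof of Theorem~\ref{Th:most} that block satisfies Assumption~\ref{Ass} with $\Lambda^2=O(\ln n)$. Use the notation of Lemma~\ref{Lem:H} for the block.

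By \eqref{Eq:af}, $\varepsilon/f=o_P(1)$ uniformly on $[x_{k_1},x_{k_2}]$. So $D/f=o_P(1)$ there by \eqref{Eq:eps}, and $f_k=(1+o_P(1))\,2\sqrt{a_k}/\sigma$ uniformly by \eqref{Eq:three}. Integrating $(D/f)'=1-Df'/f^2$ over each spacing gives
\[
\int_{x_{k-1}}^{x_k}\left(1-\frac{Df'}{f^2}\right)=\frac{d_k+\frac12}{f_k}-\frac{d_{k-1}-\frac12}{f_{k-1}}.
\]
Summing over $k_1<k\le k_2$ yields $(1+o_P(1))(x_{k_2}-x_{k_1})=\sum_{k_1<k\le k_2}f_k^{-1}+o_P(1)$. The claim follows because $\sigma/2=\pi/\sqrt{12}$.\eop

\end{document}
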